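# Straight-Line Complexity and Uniform Doubly Logarithmic Bounds for a Q Method in Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a variant of the Q method in which one exponential step both rotates and stretches the iterate. Consider a strictly feasible primal-dual pair of symmetric cone programs of rank $r$ and dimension $N$. Started near the central path and run in exact arithmetic, the method reduces the barrier parameter by a factor $\epsilon\le1/16$ in $O(\sqrt r\log(1/\epsilon))$ iterations. It satisfies two further bounds. If some feasible trajectory of $J$ line segments, or $J$ polynomial arcs of degree $d$, achieves this reduction inside a fixed wide neighborhood, then the method takes at most $\mathrm{poly}(N)\,d^2J\log\log(1/\epsilon)$ iterations. It also takes at most $2^{O(N)}\log\log(1/\epsilon)$ iterations, with constants independent of the data. Neither bound requires strict complementarity or nondegeneracy.

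**Key words.** Symmetric cone programming, Q method, interior point method, straight-line complexity, Jordan algebras, central path.

## 1 Introduction

The Q method of Alizadeh, Haeberly and Overton [1] keeps the primal and dual variables in a common frame and treats that frame as an unknown. Alizadeh and Xia [2] extended it to symmetric cones, with the update $Q\leftarrow Q\exp(S)$. The aim is to reach high accuracy quickly. However, their global theorem assumes uniformly nonsingular Newton systems along a subsequence and gives no iteration bound. Their local theorem needs strict complementarity, nondegeneracy and distinct nonzero eigenvalues.

Behind this lies a question about all interior point methods: how many iterations does high accuracy need? The standard bound is $O(\sqrt r\log(1/\epsilon))$; see [15]. Superlinear convergence replaces $\log(1/\epsilon)$ by $\log\log(1/\epsilon)$. For semidefinite programming (SDP) it was obtained under strict complementarity in [10, 11]. The algebraic structure of the central path without that assumption is studied in [5], and is used for superlinear methods in [12]. Such local results take effect only after a threshold that depends on the instance.

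For linear programming (LP) there is a global answer. Vavasis and Ye [16] bounded the number of iterations in terms of the constraint matrix alone. Allamigeon, Dadush, Loho, Natura and Végh [4] gave a method whose iteration count is within a polynomial factor of the *straight-line complexity*, the least number of segments in a trajectory through the wide neighborhood. This also gives a singly exponential bound independent of all data. The straight-line complexity can itself be exponential [3].

We prove a theorem of this kind for every symmetric cone, at the price of a factor $\log\log(1/\epsilon)$. We assume strict feasibility, a start near the central path and exact arithmetic. A single algorithm then has the following properties.

1. It takes $O(\sqrt r\log(1/\epsilon))$ iterations.
2. Its iteration count is within a factor $\mathrm{poly}(N)\log\log(1/\epsilon)$ of that of *every* method that moves along feasible line segments in a fixed wide neighborhood. The competing method may use any search directions, and may even know the solution. Competing with polynomial arcs of degree $d$ costs a further factor $d^2$.
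3. It takes at most $2^{O(N)}\log\log(1/\epsilon)$ iterations for all data. With a fixed number of constraints, it takes at most $\mathrm{poly}(N)\log\log(1/\epsilon)$.

To our knowledge, bounds 2 and 3 are new for interior point methods, already for SDP and second-order cone programming. For LP, the bound of [4] is stronger. Doubly logarithmic dependence on the accuracy, at a cost exponential in the dimension, is known for algorithms of real algebraic geometry [14].

Our algorithm differs from that of [2], about whose complexity we make no claim. We keep its fixed Jordan frame and its rotations, but absorb the eigenvalues into $Q$, which then ranges over a triangular group. Triangular scalings have been used before, for instance by Chua [6]. The iterates satisfy $\mathbf z=\mu\mathbf x^{-1}$, and the Newton direction is that of Permenter's geodesic method [13].

The proof follows the projector onto the scaled null space of the constraints; for LP, its differential equation is studied in [17]. When the projector is almost at rest, the central path is almost an orbit of a one-parameter group, and one exponential step follows it for a long time. We show that any algebraic curve near the path forces the projector to be exponentially close to rest away from a few breakpoints. Locating breakpoints by dominant monomials is a tropical idea, as in [3].

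In § 2 we analyze the two basic steps. The algorithm and the main theorem are in § 3. In § 4 we remove the exponentials and count arithmetic operations. In § 5 an example shows the role of the rotation. We conclude in § 6. The Appendix lists the standard facts that are used.

### Notations

Let $V$ be a Euclidean Jordan algebra of rank $r$ and dimension $N$, with identity $\mathbf e$ and inner product $\langle\mathbf x,\mathbf y\rangle=\operatorname{tr}(\mathbf{xy})$. Thus $\|\mathbf e\|=\sqrt r$. The cone of squares is $Sq$, and $\mathbf x\le\mathbf y$ means $\mathbf y-\mathbf x\in Sq$. We write $L(\mathbf x)\mathbf y=\mathbf{xy}$ and $P(\mathbf x)=2L(\mathbf x)^2-L(\mathbf x^2)$.

Linear maps carry the operator norm. Projectors are orthogonal, and $\Pi^\perp=I-\Pi$. Constants in $O(\cdot)$ are absolute.

Fix a Jordan frame $\mathbf f_1,\dots,\mathbf f_r$, and let $\mathbf v_{jk}$ be the Peirce components of $\mathbf v$. Define

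$$S(\mathbf v)=L(\mathbf v)+2\sum_{j<k}[L(\mathbf v_{jk}),L(\mathbf f_j)].\tag{1}$$

The commutators in (1) are the infinitesimal rotations of [2]. The operators $S(\mathbf v)$ form the Lie algebra of a group $T$ of automorphisms of $Sq$. For each $\mathbf x\in\operatorname{Int}Sq$ there is a unique $Q_{\mathbf x}\in T$ with $Q_{\mathbf x}\mathbf e=\mathbf x$ (Theorem A.1).

## 2 The Symmetric Cone Programming

This section introduces the scaled problem in § 2.1 and estimates the corrector and predictor steps in § 2.2.

### 2.1 Basic Properties

We consider the pair

$$\min\{\langle\mathbf c,\mathbf x\rangle: A\mathbf x=\mathbf b,\ \mathbf x\in Sq\},\qquad \max\{\langle\mathbf b,\mathbf y\rangle: A^*\mathbf y+\mathbf z=\mathbf c,\ \mathbf z\in Sq\}.\tag{2}$$

Here $A:V\to\mathbb R^m$ is surjective, and both problems are strictly feasible. For each $\mu>0$ there is a unique strictly feasible pair with $\mathbf z(\mu)=\mu\mathbf x(\mu)^{-1}$. These pairs form the central path, which is smooth [8].

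A pair $(Q,\mu)\in T\times(0,\infty)$ represents $\mathbf x=Q\mathbf e$ and $\mathbf z=\mu Q^{-*}\mathbf e=\mu\mathbf x^{-1}$. They share a Jordan frame, but need not be feasible. Put $B=AQ$, and let $\Pi=\Pi(Q)$ project onto the null space of $B$. Define

$$\mathbf p=B^*(BB^*)^{-1}\mathbf b,\qquad \mathbf q=\Pi Q^*\mathbf c/\mu .$$

The primal and dual affine spaces, scaled by $Q^{-1}$ and $Q^*/\mu$ respectively, are

$$\mathcal X=\mathbf p+\operatorname{range}\Pi,\qquad \mathcal Z=\mathbf q+\operatorname{range}\Pi^\perp .$$

Replacing $(Q,\mu)$ by $(QU,\alpha\mu)$ has the effect

$$\mathcal X\to U^{-1}\mathcal X,\qquad \mathcal Z\to\alpha^{-1}U^*\mathcal Z,\qquad \operatorname{range}\Pi\to U^{-1}\operatorname{range}\Pi.\tag{3}$$

The Newton direction is $\mathbf h=(\mathbf p-\Pi^\perp\mathbf e)-(\mathbf q-\Pi\mathbf e)$. It satisfies

$$\mathbf e+\mathbf h\in\mathcal X,\qquad \mathbf e-\mathbf h\in\mathcal Z,\qquad \|\mathbf h\|^2=\operatorname{dist}(\mathbf e,\mathcal X)^2+\operatorname{dist}(\mathbf e,\mathcal Z)^2.\tag{4}$$

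If $\|\mathbf h\|<1$, then

$$\hat{\mathbf x}=Q(\mathbf e+\mathbf h),\qquad \hat{\mathbf z}=\mu Q^{-*}(\mathbf e-\mathbf h)\tag{5}$$

are strictly feasible, with duality gap $\mu(r-\|\mathbf h\|^2)\le r\mu$.

**Proposition 2.1** *We have $S(\mathbf v)\mathbf e=S(\mathbf v)^*\mathbf e=\mathbf v$ and $\|S(\mathbf v)\|\le5\|\mathbf v\|$.*

**Proof:** The commutators in (1) are skew and annihilate $\mathbf e$, which gives the first claim.

Put $\mathbf v_j=\sum_{k>j}\mathbf v_{jk}$ and $M=\sum_jL(\mathbf v_j)L(\mathbf f_j)$. Then $S(\mathbf v)=L(\mathbf v)+2(M-M^*)$. Since $\|L(\mathbf u)\|\le\|\mathbf u\|$ and $\sum_jL(\mathbf f_j)^2\preceq\sum_jL(\mathbf f_j)=I$,

$$\|M\mathbf a\|\le\sum_j\|\mathbf v_j\|\,\|L(\mathbf f_j)\mathbf a\|\le\|\mathbf v\|\,\|\mathbf a\|.\qquad\blacksquare$$

Set $\kappa=6\sqrt r$ and $\Phi(\Pi)=\Pi^\perp S(\Pi\mathbf e)\Pi$. We use two measures, the *proximity* and the *defect*:

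$$\rho(Q,\mu)=10\|\mathbf h\|,\qquad \delta(Q)=\|\Phi(\Pi)\|/\kappa .$$

By Proposition 2.1, $\delta\le1$. Changing the three factors of $\Phi$ one at a time gives

$$\|\Phi(\Pi)-\Phi(\Pi')\|\le2.5\,\kappa\|\Pi-\Pi'\|.\tag{6}$$

### 2.2 Steps Near the Central Path

Write $\bar Q(\mu)=Q_{\mathbf x(\mu)}$. Let $\bar\Pi(\mu)$ and $\bar\delta(\mu)$ be its projector and its defect.

**Lemma 2.1** *Suppose $\rho=\rho(Q,\mu)\le1$. Then $\rho(Q\exp S(\mathbf h),\mu)\le0.6\rho^2$. Moreover, $\bar Q(\mu)=QE$ with $\|E^{\pm1}-I\|\le3\rho$, and $\|\Pi(Q)-\bar\Pi(\mu)\|\le3\rho$.*

**Proof:** Let $S=S(\mathbf h)$, so $\|S\|\le\rho/2$. By (3), the new primal space contains

$$\exp(-S)(\mathbf e+\mathbf h)=\mathbf e+\sum_{j\ge2}\frac{1-j}{j!}(-S)^j\mathbf e .$$

Since $S\mathbf e=\mathbf h$, the sum has norm at most $\frac12\|S\|\exp(\|S\|)\|\mathbf h\|$. The dual space is treated in the same way, with $-S^*$ in place of $S$. By (4), the new Newton direction has norm at most $2.5\sqrt2\exp(1/2)\|\mathbf h\|^2\le6\|\mathbf h\|^2$. This is the first claim.

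Repeat the step indefinitely. The proximities sum to at most $2.5\rho$. So the product of the exponentials converges to some $E\in T$ with

$$\|E^{\pm1}-I\|\le\exp(1.25\rho)-1\le3\rho.$$

By continuity $\rho(QE,\mu)=0$, which means $QE=\bar Q(\mu)$. The last claim follows from Proposition A.1. ∎

The next lemma shows that a small defect permits a long step.

**Lemma 2.2** *Let $S=-S(\Pi\mathbf e)$, $t\ge0$ and $\tau=\kappa t$. Then*

$$\rho\big(Q\exp(tS),\exp(-t)\mu\big)\le\exp(\tau)\,\rho(Q,\mu)+\tau^2\exp(2\tau)\,\delta(Q).$$

**Proof:** Let $(E,M,\mathcal A)$ be either $(\Pi,S,\mathcal X)$ or $(\Pi^\perp,-I-S^*,\mathcal Z)$. In both cases $\mathcal A$ is parallel to the range of $E$, the step replaces $\mathcal A$ by $\exp(-tM)\mathcal A$, and

$$\|M\|\le\kappa,\qquad M\mathbf e=-E\mathbf e,\qquad \|E^\perp ME\|=\kappa\delta .$$

Inserting $E+E^\perp$ between factors gives $\|E^\perp M^jE\|\le j\kappa^j\delta$ by induction. Hence $\|E^\perp\exp(\sigma M)E\|\le\sigma\kappa\delta\exp(\sigma\kappa)$ for $\sigma\ge0$. Also

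$$\exp(tM)\mathbf e-\mathbf e=-\int_0^t\exp(\sigma M)E\mathbf e\,d\sigma.$$

Therefore

$$\begin{aligned}\operatorname{dist}(\mathbf e,\exp(-tM)\mathcal A)&\le\exp(\tau)\operatorname{dist}(\exp(tM)\mathbf e,\mathcal A)\\&\le\exp(\tau)\operatorname{dist}(\mathbf e,\mathcal A)+\tfrac12t^2\kappa\delta\exp(2\tau)\|E\mathbf e\|.\end{aligned}$$

Combine the two cases by (4). The result follows from $\|\Pi\mathbf e\|^2+\|\Pi^\perp\mathbf e\|^2=r$ and $5t^2\kappa\sqrt r\le\tau^2$. ∎

On the central path, the defect measures the speed of the projector.

**Lemma 2.3** *Suppose $\|\bar\Pi(\exp(\sigma)\mu)-\bar\Pi(\mu)\|\le\zeta$ for all $0\le\sigma\le1$, where $\zeta>0$. Then $\bar\delta(\mu)\le3.5\sqrt\zeta$.*

**Proof:** We drop the bars and use dots for derivatives in $\log\mu$. Since $Q$ is a smooth curve in $T$, we have $\dot Q=QS(\mathbf w)$ for some $\mathbf w$. Then $\dot{\mathbf x}=Q\mathbf w$ and $\dot{\mathbf z}=\mu Q^{-*}(\mathbf e-\mathbf w)$. Feasibility gives $\Pi^\perp\mathbf w=0$ and $\Pi(\mathbf e-\mathbf w)=0$, so $\mathbf w=\Pi\mathbf e$.

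Differentiate $\Pi^\perp Q^{-1}\mathbf a=0$ for $\mathbf a$ in the null space of $A$. This gives $\dot\Pi\Pi=-\Phi(\Pi)$, and so

$$\dot\Pi=-\Phi(\Pi)-\Phi(\Pi)^*,\qquad \|\dot\Pi\|=\kappa\delta\le\kappa .$$

By (6), $\dot\Pi$ is Lipschitz with constant $5\kappa^2$. Taylor's formula yields $\kappa\delta\sigma\le\zeta+2.5\kappa^2\sigma^2$. If $\zeta\le1$, take $\sigma=\sqrt\zeta/\kappa$. Otherwise use $\delta\le1$. ∎

## 3 An Interior Point Algorithm

We state the algorithm in § 3.1, bound the defect in § 3.2, and count iterations in § 3.3.

### 3.1 The Algorithm

The input is $0<\epsilon\le1/16$ and a pair $(Q_0,\mu_0)$ with $\rho(Q_0,\mu_0)\le\exp(-2)$. Subscript $k$ marks quantities at $(Q_k,\mu_k)$. We use the convention $\log(1/0)=\infty$.

**Algorithm Q**

**Do until** $\mu_k=\epsilon\mu_0$.

1. Set $\eta_k=\min\{\exp(-2),\max(\rho_k,\delta_k)\}$ and
$$t_k=\min\Big\{\frac{\log(1/\eta_k)}{8\kappa},\ \log\frac{\mu_k}{\epsilon\mu_0}\Big\}.$$
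2. Set $Q=Q_k\exp(-t_kS(\Pi_k\mathbf e))$ and $\mu_{k+1}=\exp(-t_k)\mu_k$.
3. At $\mu_{k+1}$, perform three Newton steps $Q\leftarrow Q\exp S(\mathbf h)$. Call the result $Q_{k+1}$.
4. $k\leftarrow k+1$.

**End.** Return the pair (5).

An iteration uses four factorizations of the positive definite Schur complement $BB^*$, four exponentials and one operator norm. No line search is needed.

**Lemma 3.1** *Every iteration satisfies $\rho_{k+1}\le\eta_k^4$ and*

$$\eta_{k+1}\le\max\{\eta_k^2,\ 2\bar\delta(\mu_{k+1})\}.$$

*The algorithm stops within $1+24\sqrt r\log(1/\epsilon)$ iterations. It returns a strictly feasible pair with gap at most $\epsilon r\mu_0$.*

**Proof:** By induction $\rho_k\le\exp(-2)$, so $\rho_k\le\eta_k$. We claim that the proximity after step 2 is at most $\sqrt{\eta_k}$. For $\eta_k=0$ this follows at once from Lemma 2.2. Otherwise put $\tau=\frac18\log(1/\eta_k)\ge\frac14$, so that $\kappa t_k\le\tau$.

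If $\delta_k\le\eta_k$, Lemma 2.2 bounds the proximity by

$$\exp(-7\tau)+\tau^2\exp(-6\tau)\le\exp(-4\tau)=\sqrt{\eta_k}.$$

If $\delta_k>\eta_k$, then $\eta_k=\exp(-2)$ and $\tau=\frac14$. The bound is then $\exp(-7/4)+\frac1{16}\exp(1/2)<\exp(-1)$. This proves the claim.

Lemma 2.1 now gives $\rho_{k+1}\le\eta_k^4$. Together with (6), it also gives

$$\delta_{k+1}\le\bar\delta(\mu_{k+1})+7.5\eta_k^4\le\bar\delta(\mu_{k+1})+\tfrac12\eta_k^2 .$$

The bound on $\eta_{k+1}$ follows. Finally, every step except the last has $t_k\ge1/(4\kappa)$. ∎

### 3.2 Algebraic Arcs

**Definition 3.1** *An* arc *is a continuous map $\Gamma=(\tilde{\mathbf x},\tilde\mu):[0,1]\to\operatorname{Int}Sq\times(0,\infty)$.*

- *It has* degree at most $d$, *for an integer $d\ge1$, if the following holds for every integer $D\ge0$. The polynomials of degree at most $D$ on $V\times\mathbb R$, composed with $\Gamma$, span a space of dimension at most $d(D+1)$.*
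- *It has* width at most $R$ *if $\exp(-R)\,\mathbf x(\tilde\mu)\le\tilde{\mathbf x}\le\exp(R)\,\mathbf x(\tilde\mu)$ everywhere on it.*

An arc need not be feasible. If its coordinates are polynomials of degree at most $d$ in the parameter, it has degree at most $d$.

The same holds for an arc contained in a complex algebraic curve of degree $d$. Indeed, by Bézout's theorem, a polynomial of degree at most $D$ with $d_iD+1$ zeros on an irreducible component of degree $d_i$ vanishes on that component. So the dimension is at most $\sum_i(d_iD+1)\le d(D+1)$.

We first show that a bounded rational function on an arc is almost constant away from a few values of $\log\mu$. The estimate does not depend on any coefficients.

**Lemma 3.2** *Let $\Gamma$ have degree at most $d$. Let $u=f/g$, where $f$ and $g$ are polynomials of degree at most $D$. Suppose $g\ne0$ and $0\le u\le1$ on $\Gamma$. Then there is a set $\Sigma\subset\mathbb R$ of at most $2dD$ points with the following property. On any subarc along which $\operatorname{dist}(\log\tilde\mu,\Sigma)\ge\Delta\ge1$,*

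$$\max u-\min u\le16\exp(-\Delta/(2d)).$$

**Proof:** Put $n=2d-1$ and $l=2dD$. The $2d(l+1)$ polynomials $\mu^if^jg^{n-j}$, for $0\le i\le l$ and $0\le j\le n$, have degree at most $2l$. Since $2d(l+1)>d(2l+1)$, they are linearly dependent on $\Gamma$. Thus

$$\sum_{i=0}^l\tilde\mu^{\,i}F_i(u)=0\quad\text{on }\Gamma,\tag{7}$$

where the polynomials $F_i$ have degree at most $n$ and are not all zero.

Let $a_i=\max_{[0,1]}|F_i|$. Let $\Sigma$ be the set of breakpoints of the convex function

$$s\mapsto\max_{a_i\ne0}(is+\log a_i).$$

There are at most $l$ of them. On the given subarc, a single index $i$ attains this maximum throughout $[\log\tilde\mu-\Delta,\log\tilde\mu+\Delta]$. Hence $a_j\tilde\mu^{\,j}\le\exp(-|i-j|\Delta)\,a_i\tilde\mu^{\,i}$ for every $j$. By (7),

$$|F_i(u)|\le4\exp(-\Delta)\,a_i\quad\text{on the subarc}.$$

The values of $u$ on the subarc fill an interval. Suppose its length is $w>0$. Chebyshev's inequality (Proposition A.2) gives $a_i\le(4/w)^n\,4\exp(-\Delta)\,a_i$. So $w\le16\exp(-\Delta/n)$. ∎

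Fix an orthonormal basis of $V$ in which $T$ is lower triangular.

**Lemma 3.3** *At $(Q_{\mathbf x},\mu)$, the square of each entry of $\Pi^\perp$, $\mathbf p$ and $\mathbf q$ is a quotient of polynomials in $(\mathbf x,\mu)$ of degree at most $12N$. The denominator is positive on $\operatorname{Int}Sq\times(0,\infty)$.*

**Proof:** Let $Q=Q_{\mathbf x}$. Since $QQ^*=P(\mathbf x)$, it is the Cholesky factor of a matrix with entries quadratic in $\mathbf x$. Let $\pi_j$ be the leading principal minors of $P(\mathbf x)$, with $\pi_0=1$. Column $j$ of $Q$ is a vector of $j\times j$ minors divided by $\sqrt{\pi_{j-1}\pi_j}$. Its numerator has degree at most $2N$, and the radicand has degree at most $4N$.

The map $H=A^*(AP(\mathbf x)A^*)^{-1}$ has numerator of degree at most $2m-2$ and positive denominator of degree $2m$. Now use $m\le N$ and

$$\Pi^\perp=Q^*HAQ,\qquad \mathbf p=Q^*H\mathbf b,\qquad \mathbf q=Q^*(\mathbf c-HAP(\mathbf x)\mathbf c)/\mu .\qquad\blacksquare$$

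The following estimate is the central one. It passes from an arc near the central path to the path itself.

**Proposition 3.1** *Let $\Gamma$ have degree at most $d$ and width at most $R$. Let $\mathcal I$ be the range of $\log\tilde\mu$. There is a set $\Sigma$ of at most $72dN^3+2$ points such that*

$$\bar\delta(\exp s)\le110N^2\exp\Big(2R-\frac{\operatorname{dist}(s,\Sigma)}{8d}\Big)\qquad(s\in\mathcal I).$$

**Proof:** We first bound the scaled data on the arc. At a point of $\Gamma$, evaluate $\Pi,\mathbf p,\mathbf q$ at $(Q_{\tilde{\mathbf x}},\tilde\mu)$, and put $U=Q_{\tilde{\mathbf x}}^{-1}\bar Q(\tilde\mu)$. The eigenvalues of $U\mathbf e$ lie in $[\exp(-R),\exp(R)]$. Since $UU^*=P(U\mathbf e)$, we have $\|U^{\pm1}\|\le\exp(R)$. The central point is feasible, so (3) gives

$$\mathbf p=\Pi^\perp U\mathbf e,\qquad \mathbf q=\Pi U^{-*}\mathbf e.\tag{8}$$

Put $W=N\exp(R)$. The entries of $\Pi^\perp,\mathbf p,\mathbf q$ number at most $3N^2$, and each has absolute value at most $W$. Divide each entry by $W$, square it, and apply Lemma 3.2 with $D=12N$. Let $\Sigma$ be the union of the resulting sets and the endpoints of $\mathcal I$.

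If $\operatorname{dist}(s,\Sigma)<2$, the claim follows from $\bar\delta\le1$. Otherwise put $\Delta=\operatorname{dist}(s,\Sigma)-1\ge1$, and take any $s'\in[s,s+1]\subset\mathcal I$. Write $\mu=\exp s$ and $\mu'=\exp s'$. By continuity, some subarc joins the levels $\mu$ and $\mu'$ while staying between them.

If the square of a continuous function varies by at most $w$ on an interval, the function varies by at most $2\sqrt w$. So each entry varies by at most $8W\exp(-\Delta/(4d))$ on this subarc. Use unprimed symbols at its end with level $\mu$, and primed symbols at its end $(\tilde{\mathbf x}',\mu')$. Then

$$\|\Pi-\Pi'\|,\ \|\mathbf p-\mathbf p'\|,\ \|\mathbf q-\mathbf q'\|\le\omega,\qquad \omega=8NW\exp(-\Delta/(4d)).$$

Next we show that $U$, which centers the first end, almost centers the second. Put $\hat Q=Q_{\tilde{\mathbf x}'}U$. By (8),

$$\begin{aligned}\operatorname{dist}(\mathbf e,U^{-1}\mathcal X')&\le\|U^{-1}\|\,\|\Pi'^\perp U\mathbf e-\mathbf p'\|\le2W^2\omega,\\ \operatorname{dist}(\mathbf e,U^*\mathcal Z')&\le\|U\|\,\|\Pi'U^{-*}\mathbf e-\mathbf q'\|\le2W^2\omega.\end{aligned}$$

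Thus $\rho(\hat Q,\mu')\le30W^2\omega$. Proposition A.1 gives $\|\Pi(\hat Q)-\bar\Pi(\mu)\|\le W^2\omega$. If $30W^2\omega\le1$, Lemma 2.1 yields

$$\|\bar\Pi(\mu')-\bar\Pi(\mu)\|\le91W^2\omega.$$

This also holds if $30W^2\omega>1$, because two projectors differ by at most $1$ in norm.

Since $s'$ was arbitrary, Lemma 2.3 applies with $\zeta=728N^4\exp(3R-\Delta/(4d))$. The claim follows from $3.5\sqrt{728}\exp(1/8)<110$. ∎

### 3.3 Convergence Results

Consider arcs $\Gamma_1,\dots,\Gamma_J$, of degrees at most $d_j$ and widths at most $R_j$. We say that they *cover the run* if their ranges of $\tilde\mu$ cover $[\epsilon\mu_0,\mu_0]$. Let $\ell_j$ be the length of the part of $[\log(\epsilon\mu_0),\log\mu_0]$ covered by $\log\tilde\mu$ on $\Gamma_j$.

**Theorem 3.1** *Suppose (2) is strictly feasible, $\rho(Q_0,\mu_0)\le\exp(-2)$ and $0<\epsilon\le1/16$. For every family of arcs that covers the run, the number of iterations of Algorithm Q is*

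$$O\Big(\sqrt r\,N^3\sum_{j=1}^Jd_j^2\big(R_j+\log(2N+\ell_j)\big)\Big).\tag{9}$$

The algorithm is not given the arcs.

**Proof:** We use only the following property, for an absolute constant $C\ge1$. Every iteration except the first and the last satisfies

$$t_k\ge\frac1{C\kappa},\qquad t_k\ge\min\Big\{2t_{k-1},\ \frac1{C\kappa}\log\frac1{CN\bar\delta(\mu_k)}\Big\}.\tag{10}$$

By Lemma 3.1, it holds with $C=8$. We count these iterations.

Put $s_k=\log\mu_k$. Fix one arc, drop the index $j$, and consider the $s_k$ in the interval of length $\ell$ that it covers. Add the endpoints of this interval to the set $\Sigma$ of Proposition 3.1. Write

$$\Delta(s)=\operatorname{dist}(s,\Sigma)\le\ell,\qquad \Lambda=2R+\log(110CN^3),\qquad \theta=\frac1{16C\kappa d}.$$

The set where $\Delta<16d\Lambda$ is covered by $|\Sigma|$ intervals of length $32d\Lambda$. By the first inequality in (10), it contains $O(|\Sigma|\kappa d\Lambda)$ iterates.

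The rest consists of at most $2|\Sigma|$ intervals, on each of which $\Delta$ is affine with slope $\pm1$. Fix one of them. There, Proposition 3.1 and (10) give

$$t_k\ge\min\{2t_{k-1},\ \theta\Delta(s_k)\}.$$

Call iteration $k$ *long* if $t_k\ge\theta\Delta(s_k)$. An iteration that is not long at least doubles the step, and has $\theta\le t_k<\theta\ell$. So at most $O(1+\log(1+\ell))$ iterations occur in this interval before a long one.

If iteration $k-1$ is long, then

$$\theta\Delta(s_k)\le\theta\Delta(s_{k-1})+\theta t_{k-1}\le2t_{k-1}.$$

So all later iterations in this interval are long. As long as the iterates stay in the interval, they multiply $\Delta$ by at least $1+\theta$, or by at most $1-\theta$, according to the slope. Since $1\le\Delta\le\ell$, there are $O(1+\kappa d\log(1+\ell))$ of them.

In total the arc accounts for $O\big(|\Sigma|\kappa d(\Lambda+\log(1+\ell))\big)$ iterations. Use $|\Sigma|=O(dN^3)$ and sum over the arcs. ∎

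The three corollaries below keep the assumptions of Theorem 3.1. For $0<\gamma\le1$, the wide neighborhood is

$$\mathcal N(\gamma)=\{(\mathbf x,\mathbf z)\text{ strictly feasible}:\ \mathbf z\ge\gamma\mu\mathbf x^{-1},\text{ where }\mu=\langle\mathbf x,\mathbf z\rangle/r\}.$$

**Corollary 3.1** *Suppose a continuous trajectory in $\mathcal N(\gamma)$ leads from gap $r\mu_0$ to gap $\epsilon r\mu_0$ and consists of $J$ polynomial pieces of degree at most $d$. Then the number of iterations of Algorithm Q is*

$$O\Big(\sqrt r\,N^3d^2J\big(\log(2N/\gamma)+\log\log(1/\epsilon)\big)\Big).$$

**Proof:** The gap is an affine function on the feasible set. So each piece gives an arc $(\mathbf x,\mu)$ of degree at most $d$.

Since $\langle\mathbf x-\mathbf x(\mu),\mathbf z-\mathbf z(\mu)\rangle=0$, we have

$$\langle\mathbf x,\mathbf z(\mu)\rangle+\langle\mathbf x(\mu),\mathbf z\rangle=2r\mu.$$

Hence $\langle\mathbf x,\mathbf x(\mu)^{-1}\rangle\le2r$ and $\langle\mathbf x(\mu),\mathbf x^{-1}\rangle\le2r/\gamma$. For $\mathbf u,\mathbf v\in\operatorname{Int}Sq$ we have $\mathbf u\le\langle\mathbf u,\mathbf v^{-1}\rangle\mathbf v$, as one sees by scaling $\mathbf v$ to $\mathbf e$. So the width is at most $\log(2r/\gamma)$. Apply (9) with $\ell_j\le\log(1/\epsilon)$. ∎

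**Corollary 3.2** *Let $d=\min\{2^N,(r+1)^{m+1}\}$. Whatever the data $A,\mathbf b,\mathbf c$, the number of iterations of Algorithm Q is*

$$O\Big(\sqrt r\,N^3d^2\big(\log(2N)+\log\log(1/\epsilon)\big)\Big).$$

**Proof:** The central path over $[\epsilon\mu_0,\mu_0]$ is an arc of width $0$. We bound its degree in two ways.

The linear constraints confine $(\mathbf x,\mathbf z,\mu)$ to an affine space of dimension $N+1$. There the path satisfies the $N$ quadratic equations $\mathbf{xz}=\mu\mathbf e$. On the path, $L(\mathbf x)$ and $L(\mathbf z)$ are positive definite and commute. Feasible directions satisfy $\langle\Delta\mathbf x,\Delta\mathbf z\rangle=0$. So $\mathbf z\Delta\mathbf x+\mathbf x\Delta\mathbf z=0$ forces

$$\langle\Delta\mathbf x,L(\mathbf x)^{-1}L(\mathbf z)\Delta\mathbf x\rangle=0,$$

and both directions vanish. The Jacobian therefore has full rank, and the path lies on one-dimensional components of the complex solution set. Their total degree is at most $2^N$ by Theorem A.2.

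Alternatively, put $\mathbf z=\mathbf c-A^*\mathbf y$. The map $\operatorname{adj}\mathbf z=\det(\mathbf z)\mathbf z^{-1}$ is a polynomial of degree $r-1$. The pair $(\mathbf y,\mu)$ satisfies the $m$ equations $\mu A\operatorname{adj}\mathbf z=\det(\mathbf z)\mathbf b$, of degree at most $r$. On the path, their Jacobian in $\mathbf y$ is the nonsingular matrix $\mu\det(\mathbf z)AP(\mathbf z)^{-1}A^*$. So $(\mathbf y,\mu)$ lies on a curve of degree at most $r^m$.

Substitute $\mathbf x=\mu\operatorname{adj}\mathbf z/\det(\mathbf z)$ into a polynomial of degree at most $D$ in $(\mathbf x,\mu)$, and multiply by $\det(\mathbf z)^D$. The result is a polynomial of degree at most $(r+1)D$ in $(\mathbf y,\mu)$. The dimension in Definition 3.1 is thus at most $r^m((r+1)D+1)\le(r+1)^{m+1}(D+1)$. ∎

Under strict complementarity, a single segment covers the run. No nondegeneracy or separation of eigenvalues is needed.

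**Corollary 3.3** *Let $(\mathbf x^\star,\mathbf z^\star)$ be a strictly complementary optimal pair. Let $\xi>0$ be the least eigenvalue of $\bar Q(\mu_0)^{-1}\mathbf x^\star+\bar Q(\mu_0)^*\mathbf z^\star/\mu_0$. Then Algorithm Q takes $O\big(\sqrt rN^3(\log(2N/\xi)+\log\log(1/\epsilon))\big)$ iterations.*

**Proof:** The neighborhood is invariant under scaling, so take $\bar Q(\mu_0)=I$ and $\mu_0=1$. The optimal pair shares a Jordan frame, with eigenvalues satisfying $\lambda_i\omega_i=0$ [2, Lemma 2.1]. From $\langle\mathbf x^\star-\mathbf e,\mathbf z^\star-\mathbf e\rangle=0$ we get $\sum_i(\lambda_i+\omega_i)=r$, so $\xi\le1$.

At $t(\mathbf e,\mathbf e)+(1-t)(\mathbf x^\star,\mathbf z^\star)$, the products of corresponding eigenvalues are

$$t^2+t(1-t)(\lambda_i+\omega_i)\ge t\xi,$$

and their mean is $t$. So the segment $\epsilon\le t\le1$ lies in $\mathcal N(\xi)$. Apply Corollary 3.1. ∎

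## 4 An Algebraic Variant

This section shows that the result does not rest on treating an exponential as one operation. We give a variant that uses only field operations, comparisons and square roots. The algebra is given by its multiplication table in the basis of § 3.2.

### The Algorithm

We now take the Newton step to be $Q\leftarrow QQ_{\mathbf e+\mathbf h}$, which needs one Cholesky factorization. For $\rho\le1$, it at least squares the proximity. Indeed, put $U=Q_{\mathbf e+\mathbf h}$. The new primal space contains $\mathbf e$, and the new dual space contains $U^*(\mathbf e-\mathbf h)$. Since $U^*(\mathbf e+\mathbf h)^{-1}=\mathbf e$ and $UU^*=P(\mathbf e+\mathbf h)$,

$$\|U^*(\mathbf e-\mathbf h)-\mathbf e\|^2=\sum_i(1+\lambda_i)^2\Big(1-\lambda_i-\frac1{1+\lambda_i}\Big)^2=\sum_i\lambda_i^4\le\|\mathbf h\|^4,$$

where the $\lambda_i$ are the eigenvalues of $\mathbf h$.

Let $\alpha=1-1/(5\kappa)$, and let $n$ be the least power of two with $\alpha^n\le\epsilon$. To *center* means to take $2+\log_2n$ of these Newton steps. This reduces a proximity of at most $1/2$ to at most $2^{-4n}$.

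**Do until** $\mu\le\epsilon\mu_0$.

1. Center $Q$ at $\mu$.
2. Center a copy of $Q$ at $\alpha\mu$, obtaining $Q'$. Set $U=Q^{-1}Q'$.
3. Find the largest $l\in\{1,2,4,\dots,n\}$ with $\rho(QU^l,\alpha^l\mu)\le1/2$.
4. Set $(Q,\mu)\leftarrow(QU^l,\alpha^l\mu)$.

**End.** Return the pair (5).

After step 1, (3) and (4) give $\rho(Q,\alpha\mu)\le(2^{-4n}+1/3)/\alpha\le1/2$. So step 2 is valid, and $l=1$ always passes the test.

**Theorem 4.1** *Under the assumptions of Theorem 3.1, this variant satisfies (9), and hence Corollaries 3.1–3.3. Each iteration uses $O\big(N^3(\log(2N)+\log\log(1/\epsilon))\big)$ operations.*

**Proof:** An iteration consists of $O(\log n)$ Newton steps, squarings and tests, each of cost $O(N^3)$. This gives the second claim. For the first we verify (10).

Put $\sigma=-\log\alpha$, so $1/(5\kappa)\le\sigma\le1/(4\kappa)$. Let

$$\beta=2^{-4n}+\bar\delta(\mu),\qquad E=\exp(-\sigma S(\bar\Pi(\mu)\mathbf e)).$$

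Then $\|E^{\pm1}\|\le\exp(5/24)$. By Lemma 2.2,

$$\rho(\bar Q(\mu)E^l,\alpha^l\mu)\le\beta\exp(l).\tag{11}$$

Suppose $\beta\exp(l)$ is below a small absolute constant. Apply Lemma 2.1 to $Q$, to $Q'$, and to $\bar Q(\mu)E$. It gives

$$Q=\bar Q(\mu)(I+O(\beta)),\qquad Q'=\bar Q(\mu)E(I+O(\beta)).$$

So $U=E+O(\beta)$ and $\|U\|\le\exp(1/4)$. Telescoping gives $\|U^l-E^l\|=O(\beta l\exp(l/4))$. Therefore

$$QU^l=\bar Q(\mu)E^lF,\qquad \|F-I\|=O(\beta\exp(l)).$$

By (3), (4) and (11), $\rho(QU^l,\alpha^l\mu)=O(\sqrt r\,\beta\exp(l))$. Thus there is an absolute constant $C_1\ge1$ such that $l$ passes the test whenever $C_1\sqrt r\,\beta\exp(l)\le1$.

There are at most $n$ iterations, so we may assume that $n$ exceeds a large absolute constant. Since $n\ge\sqrt r$, we then have $C_1\sqrt r\,2^{-4n}\exp(n)\le1/2$. It follows that either $l=n$ and the algorithm stops, or

$$l\ge\tfrac12\log\frac1{2C_1\sqrt r\,\bar\delta(\mu)}.$$

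The step in $\log\mu$ is $l\sigma\ge\sigma$. So (10) holds with an absolute constant $C$. ∎

## 5 Examples

We write out the method for SDP, and then compare it with straight and geodesic steps on a small problem.

### 5.1 Symmetric Semidefinite Matrices

For real symmetric matrices with the standard frame, $T$ consists of the maps $X\mapsto CXC^T$, where $C$ is lower triangular with positive diagonal. For a symmetric matrix $H$, let $H_\triangle$ be its strictly lower part plus half of its diagonal. Then (1) becomes

$$S(H)X=H_\triangle X+XH_\triangle^T.$$

The iterates are $X=CC^T$ and $Z=\mu X^{-1}$. A step of length $t$ in direction $H$ is $C\leftarrow C\exp(tH_\triangle)$.

### 5.2 A Problem Without Strict Complementarity

Consider the problem of rank $3$

$$\min\Big\{w:\ X=\begin{pmatrix}1&u\\u&w\end{pmatrix}\succeq0,\ u\ge0\Big\}.$$

Its central path is $u=\sqrt{\mu/2}$, $w=3\mu/2$. The map $\bar Q(\mu)\bar Q(1)^{-1}$ acts by congruence with $\operatorname{diag}(1,\sqrt\mu)$ on the matrix block, and by the factor $\sqrt\mu$ on the scalar block. It preserves the null space of the constraints. So $\bar\Pi$ is constant and $\bar\delta=0$. By Lemma 3.1, Algorithm Q takes $O(\log\log(1/\epsilon))$ iterations.

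*Straight steps are exponentially slower.* Take a segment in $\mathcal N(\gamma)$ from $\mu'$ down to $\mu''$. On it, $u$ is affine in $\mu$. By the proof of Corollary 3.1, $u$ is within a factor $K=6/\gamma$ of $\sqrt{\mu/2}$. At $\mu=\sqrt{\mu'\mu''}$ this gives

$$K^{-1}\sqrt{\mu/2}\le u(\mu)\le u(\mu'')+\frac\mu{\mu'}u(\mu')\le2K\sqrt{\mu''/2}.$$

So $\mu'/\mu''\le16K^8$. For fixed $\gamma$, every piecewise linear trajectory needs $\Omega(\log(1/\epsilon))$ segments.

*The rotation is needed.* For every $\mu$, the matrix block of $-\bar\Pi(\mu)\mathbf e$ is

$$H=\begin{pmatrix}0&-1/\sqrt8\\-1/\sqrt8&-1\end{pmatrix}.$$

Drop the commutators in (1). The predictor from a central point then follows a geodesic and has $X_{11}=(\exp(tH))_{11}$. This tends to infinity, because $H$ has a positive eigenvalue whose eigenvector has a nonzero first entry. But $\rho\le1$ forces $X_{11}\le10/9$, by (5). So geodesic predictor steps that keep $\rho\le1$ have bounded length, uniformly in $\mu$.

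## 6 Conclusion

The rotations of the Q method, combined with a stretch, give a predictor that follows near-orbits of one-parameter groups over long ranges. For strictly feasible symmetric cone programs started near the central path, the resulting algorithm competes with every piecewise polynomial trajectory in a fixed wide neighborhood. The loss is a factor polynomial in the dimension and the degree, and doubly logarithmic in the accuracy.

The analysis is in exact arithmetic and makes no claim about bit complexity. We do not know the best powers of $N$ and $d$ in (9).

## A Appendix

### A.1 Basics of Jordan Algebra

The following facts are from [7, Chapters II–IV]. If $\mathbf x$ has eigenvalues $\lambda_i$, the eigenvalues of $L(\mathbf x)$ are among the $(\lambda_i+\lambda_j)/2$, and those of $P(\mathbf x)$ are among the $\lambda_i\lambda_j$.

The identity component $G$ of the automorphism group of $Sq$ is closed under adjoints. For $g\in G$ and $\mathbf x\in\operatorname{Int}Sq$,

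$$P(g\mathbf x)=gP(\mathbf x)g^*,\qquad (g\mathbf x)^{-1}=g^{-*}\mathbf x^{-1}.$$

**Theorem A.1** ([7, § VI.3], applied to each simple ideal) *The operators (1) form the Lie algebra of a closed subgroup $T$ of $G$ that acts simply transitively on $\operatorname{Int}Sq$. In an orthonormal basis adapted to the lexicographically ordered Peirce spaces, its elements are lower triangular with positive diagonal.*

### A.2 Projectors and Polynomials

**Proposition A.1** *Let $U$ be invertible. For a projector $\Pi$, let $\Pi_U$ project onto $U^{-1}\operatorname{range}\Pi$. Then*

$$\|\Pi_U-\Pi\|\le\max\{\|U-I\|,\|U^{-1}-I\|\},\qquad \|\Pi_U-\Pi'_U\|\le\|U\|\,\|U^{-1}\|\,\|\Pi-\Pi'\|.$$

Both follow from the identity $\|\Pi-\Pi'\|=\max\{\|\Pi'^\perp\Pi\|,\|\Pi^\perp\Pi'\|\}$.

**Proposition A.2** (Chebyshev) *If a real polynomial of degree at most $n$ is bounded by $1$ in absolute value on a subinterval of $[0,1]$ of length $w>0$, then it is bounded by $(4/w)^n$ on $[0,1]$.*

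**Theorem A.2** (Bézout's inequality [9]) *The degrees of the irreducible components of a complex affine variety defined by $k$ equations of degree at most $D\ge1$ sum to at most $D^k$.*
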